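# LOCALLY EXPLICIT SELECTORS AND TIGHT BOUNDS FOR LOCAL GROUP TESTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In local group testing, each non-hidden element of an $n$-element universe must identify a hidden $k$-set using only the queries that contain it. We construct query sequences of length $k^{3+o(1)}\log n$ for this task in which membership of any element in any query is computable in time $\mathrm{poly}(\log n)$. The length is within a factor $k^{o(1)}$ of the lower bound. Earlier constructions lose a power of $k$ or of $\log n$, or need time polynomial in $n$. The method extends to queries that must also avoid $\ell$ interfering clusters. In that model the known upper and lower bounds were polynomially far apart. We prove a lower bound that is tight up to $O(\log n)$ for all parameters, and up to a constant when $k,\ell\ge n^{\Omega(1)}$.

Keywords: group testing, local selectors, cover-free families, explicit constructions, lower bounds, clusters.

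## 1 INTRODUCTION

Group testing (GT), which goes back to Dorfman (1943), is the problem of recovering an unknown set from tests on pools of elements. The paper *Learning the Hidden Set Locally*, cited below as LHS, studies a deterministic non-adaptive version in which an element sees only the outcomes of its own pools. It gives algebraic constructions and lower bounds for two structures: local selectors, and local selectors that avoid other clusters. We improve the constructions for both, and the lower bound for the second.

**Motivation for this work.**

*Local vs. global construction.* An autonomous element should be able to compute its queries from its identifier. The Reed–Solomon construction of LHS allows this, but its length is cubic in $\log n$. Derandomization gives length linear in $\log n$, but it processes the whole universe. We obtain linear dependence on $\log n$ and local computation together, at a cost of $k^{o(1)}$.

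*The price of avoidance.* Known selectors have length quadratic in the number $\ell$ of avoided clusters, while the lower bound of LHS is linear in $\ell$. We show that the quadratic term is necessary, up to the point where it becomes cheaper to serve the clusters one at a time.

**Paper overview.** Section 2 gives definitions and results. Sections 3 and 4 treat the two kinds of selectors. Extensions are in Section 5 and earlier work in Section 6. The Appendix contains one standard proof and open questions.

## 2 MODEL, PROBLEM, CONTRIBUTION AND PRELIMINARIES

Throughout, $2\le k<n$ and $1\le \ell<n$, and logarithms without a base are binary. A query reveals $x$ if it meets the hidden set exactly in $\{x\}$, and otherwise returns null. The *length* of a selector is its number of queries.

**Local Selectors.** A sequence of subsets of $[n]$ is an $(n,k)$-*LocS* if, for every $k$-set $K$, every $x\in K$ and every $y\notin K$, some query $Q$ satisfies $Q\cap K=\{x\}$ and $y\in Q$.

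**Local Avoiding Selectors.** The universe is now $[n]^2$, and $[n]\times\{\phi\}$ is *cluster* $\phi$. The *trace* of a query $Q$ on this cluster is $Q^\phi=\{x:(x,\phi)\in Q\}$. A sequence of queries is an $(n,k,\ell)$-*LocAS* if, for all $K,x,y$ as above, every $\phi$, and every $\ell$-set $L\subseteq[n]\setminus\{\phi\}$, some query satisfies
$$Q^\phi\cap K=\{x\},\qquad y\in Q^\phi,\qquad Q^\psi=\emptyset\ \text{ for all }\psi\in L .$$

Following Bshouty (2014b), we call a construction *locally explicit* if a deterministic algorithm decides in time $\mathrm{poly}(\log n)$ whether a given element belongs to the query with a given index.

**Our technical contribution.** Put
$$E(k)=2^{\sqrt{\log(4k)\,\log\log(4k)}}=k^{o(1)} .$$
Theorem 3.1 gives a locally explicit $(n,k)$-LocS of length $k^3E(k)^{O(1)}\log n$. An $(n,k)$-LocS is the same object as a $(2,k-1)$-cover-free family, so the comparison must include that literature.

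| Construction | Order of length | Entry computable in $\mathrm{poly}(k,\log n)$ time |
|---|---|---|
| LHS, Theorem 3.1 | $k^3\log^2 n\,(\log_k n+(\log\log n/\log k)^2)$ | yes |
| Reed–Solomon codes (see Cheraghchi, 2010) | $k^3\log_k^3 n$ | yes |
| Hermitian codes, $k\gg\sqrt{\log n}$ (Cheraghchi, 2010) | $k^{7/2}\log^{7/4}n$ | yes |
| Bshouty (2014a), infinitely many $n$ | $k^4\log_k n$ | yes |
| Bshouty (2014b) | $k^3\log n$ | not known; takes $\mathrm{poly}(n)$ time |
| **Theorem 3.1** | $k^{3+o(1)}\log n$ | yes |

For example, at $k=\log n$ the exponent of $k$ is $6$ in LHS and $5$ in the best earlier locally explicit construction. Ours is $4$, which matches the lower bound $\Omega(\min\{k^3\log_k n,kn\})$ of LHS.

For LocAS, Jurdzinski et al. (2018) proved that length $O(k^2\ell(k+\ell)\log n)$ is achievable, and LHS proved the lower bound $\Omega(\ell\min\{k^3\log_k n,kn\})$. Theorem 4.1 attains the former in polynomial time, and comes within $(k+\ell)^{o(1)}$ of it locally explicitly. Theorem 4.2 raises the lower bound to
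$$\Omega\big(\min\{k^2\ell(k+\ell)\log_{k+\ell}n,\ \ k^3n\log_k n,\ \ \ell^2n^2,\ \ n^3\}\big).$$

We do not shorten the $O(k^3\log n)$ bound for LocS when $\mathrm{poly}(n)$ construction time is allowed. The factor $\log k$ between that bound and the lower bound remains open.

**Preliminaries and notation.** Identifiers are strings of $N=\lceil\log n\rceil$ bits. A *code* $H$ assigns a symbol $H_x(u)$ to each identifier $x$ and position $u$. Its *agreement* is the largest number of positions at which two distinct identifiers have equal symbols. An $(M,q,r)$-*code* has $M$ positions, alphabet size $q$, and agreement at most $M/r$. We use two known families, for integers $r\ge2$.

- **(RS)** Let $d=\lceil\log_r n\rceil$, and let $q$ be the power of two in $[rd,2rd)$. Evaluating polynomials of degree less than $d$ on $\mathbb F_q$ gives a $(q,q,r)$-code.
- **(PR)** An $(O(r\log(rn)),O(r),r)$-code can be built deterministically in time $\mathrm{poly}(n,r)$ (Porat & Rothschild, 2011; see Bshouty, 2014b, Lemma 4).

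For a bit string $w=w_0\dots w_{b-1}$, let $P_w(X)=\sum_j w_jX^j\in\mathbb F_2[X]$. For distinct $b$-bit strings, these polynomials agree at fewer than $b$ points of any field of characteristic two. The field $\mathbb F_{2^s}$ can be constructed deterministically in time $\mathrm{poly}(s)$ (Shoup, 1990).

The next lemma is essentially due to Alon et al. (1992). Appendix A proves it in the form we need.

**Lemma 1.** *There is an absolute integer constant $c\ge1$ such that, for all integers $N,t\ge1$, there is a code $C^t$ with $N$ positions, symbols of a common length of at most $ct$ bits, and agreement at most $cN/t$. It is computable in time $\mathrm{poly}(N,\log t)$.*

## 3 LOCAL SELECTORS

We first build a code whose number of positions can be multiplied by $2^\rho$ while its agreement grows only linearly in $\rho$.

**Lemma 2.** *For every integer $\rho\ge1$ there is a code $G$ with position set $[N]\times\{0,1\}^\rho$, symbols of $b=\rho(\rho+1)$ bits, and agreement at most $\kappa N$, where $\kappa=c^2(\rho+2)$. Each symbol is computable in time $\mathrm{poly}(N,\rho)$.*

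*Proof.* Identify $\{0,1\}^\rho$ with $\mathbb F_{2^\rho}$. Let $t$ range over $1,2,4,\dots,2^\rho$, and define
$$G_x(v,z)=\big(P_{C^t_x(v)}(z)\big)_t .$$
Fix $x\neq x'$, and let $a_v$ be the number of $z$ with $G_x(v,z)=G_{x'}(v,z)$. If $a_v\ge ct$, then $C^t_x(v)=C^t_{x'}(v)$. By Lemma 1, this holds for at most $cN/t$ values of $v$.

We also have
$$a_v\le c+\sum_t ct\cdot\mathbf 1[a_v\ge ct].$$
This is clear if $a_v<c$. Otherwise, let $t^*$ be the largest power of two with $ct^*\le a_v$. Then $t^*\le 2^\rho$, and the right side equals $2ct^*>a_v$.

Summing over $v$ gives $\sum_v a_v\le cN+(\rho+1)c^2N\le\kappa N$. $\square$

The symbols of $G$ are too long to index queries. Hashing them in one step to about $k$ values would multiply the number of positions by about $k$. We hash in many short steps instead, and use all the evaluation points chosen so far as the next position in $G$.

Given an integer $r\ge2$, the following algorithm defines a code $H$. The absolute constant $h_0$ is fixed in the proof of Lemma 3.

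1. Set
$$h=\max\{h_0,\lceil\log r\rceil\},\qquad D=\big\lceil\sqrt{h/\log h}\,\big\rceil,\qquad s=\lceil h/D+3\log h\rceil .$$
Let $\Delta=2^s$ and $\rho=sD$, and take $G$ from Lemma 2.

2. The positions of $H$ are the tuples $u=(v,y_0,\dots,y_D)\in[N]\times\mathbb F_\Delta^{D+1}$. Write $u_i=(v,y_0,\dots,y_i)$.

3. For $i<D$, regard $u_i$ as a position of $G$ by padding the bits of $y_0,\dots,y_i$ with zeros to length $\rho$. For each fixed $i$, this map is injective.

4. Output
$$H_x(u)=\big(P_{G_x(u_0)}(y_1),\ P_{G_x(u_1)}(y_2),\ \dots,\ P_{G_x(u_{D-1})}(y_D)\big)\in\mathbb F_\Delta^D .$$

**Lemma 3.** *$H$ is an $(M,q,r)$-code with $q\le rE(r)^{O(1)}$ and $M\le rE(r)^{O(1)}N$. Each symbol is computable in time $\mathrm{poly}(N,\log r)$.*

*Proof.* We have $s=O(\sqrt{h\log h})$ and
$$\rho\le h+D(3\log h+1)=h+O(\sqrt{h\log h}).$$
Since $q=2^\rho$ and $M=N\Delta^{D+1}=N2^{\rho+s}$, the size bounds follow. The running time follows from Lemma 2. Moreover $b+\kappa=O(h^2)$, so we can fix $h_0\ge2$ such that $b+\kappa\le h^3$ whenever $h\ge h_0$.

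Fix $x\ne x'$. The first $i$ components of $H_x(u)$ depend only on $x$ and $u_i$. Let $A_i$ be the number of prefixes $u_i$ for which the first $i$ components of $H_x(u)$ and $H_{x'}(u)$ coincide. Thus $A_0=N\Delta$, and $A_D$ is the number of positions where the two codewords agree.

Consider a prefix $u_i$ counted by $A_i$, where $i<D$.

- If $G_x(u_i)\ne G_{x'}(u_i)$, then fewer than $b$ values of $y_{i+1}$ make the next components equal.
- If $G_x(u_i)=G_{x'}(u_i)$, then all $\Delta$ values do. By Lemma 2 and step 3, there are at most $\kappa N$ such prefixes, for every $i$.

Hence
$$A_{i+1}\le bA_i+\kappa N\Delta .$$
By induction, $A_i\le(b+\kappa)^iN\Delta$. Therefore
$$\frac{A_D}{M}\le\Big(\frac{h^3}{\Delta}\Big)^D\le 2^{-h}\le\frac1r .\qquad\square$$

**Theorem 3.1.** *There is an absolute constant $C$ such that, for all $2\le k<n$, there is a locally explicit $(n,k)$-LocS of length*
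$$O\big(k^3\min\{E(k)^C\log n,\ \log_k^3 n\}\big).$$

*Proof.* We use the standard extension of the reduction of Kautz & Singleton (1964) to pairs of symbols. Given an $(M,q,4k)$-code $H$, form the query
$$Q(u,\alpha,\beta)=\{z\in[n]:H_z(u)\in\{\alpha,\beta\}\}$$
for each position $u$ and each ordered pair of symbols $\alpha,\beta$, possibly equal. There are $Mq^2$ queries.

Fix $K$, $x\in K$ and $y\notin K$. Call $u$ *bad* if some $z\in K\setminus\{x\}$ has $H_z(u)\in\{H_x(u),H_y(u)\}$. There are at most $2(k-1)M/(4k)<M/2$ bad positions. For every other $u$, the query $Q(u,H_x(u),H_y(u))$ contains $y$ and meets $K$ exactly in $x$.

Lemma 3 gives the first term of the minimum, and (RS) gives the second, previously known, term. In both cases, deciding membership requires computing one symbol, which takes time $\mathrm{poly}(\log n)$. $\square$

For fixed $\delta>0$ and large $n$, the new term is the smaller one whenever $\log k\le(\log\log n)^{2-\delta}$. Throughout this range it improves the bound of LHS by a factor $(\log n)^{2-o(1)}$.

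## 4 LOCAL AVOIDING SELECTORS

The construction uses one code for elements and another for clusters, read at the same position.

1. Take an $(M_1,q_1,16k)$-code $H$ and an $(M_2,q_2,8\ell)$-code $H'$.

2. Repeat the shorter code cyclically so that both have $M=\max\{M_1,M_2\}$ positions. A position of code $j$ is used at most $\lceil M/M_j\rceil\le 2M/M_j$ times. The agreements are therefore at most $M/(8k)$ and $M/(4\ell)$.

3. For each position $u$, symbols $\alpha,\beta$ of $H$, and symbol $\gamma$ of $H'$, form
$$Q(u,\alpha,\beta,\gamma)=\{z:H_z(u)\in\{\alpha,\beta\}\}\times\{\psi:H'_\psi(u)=\gamma\}.$$

**Theorem 4.1.** *An $(n,k,\ell)$-LocAS can be constructed:*

*(a) locally explicitly, with length $k^2\ell(k+\ell)\,E(k+\ell)^{O(1)}\log n$;*

*(b) in polynomial time, with length $O(\min\{k^2\ell(k+\ell)\log n,\ k^3n\log n,\ \ell^2n^2\log n,\ n^3\})$;*

*(c) for fixed $\delta>0$ and $k,\ell\ge n^\delta$, in polynomial time, with length $O_\delta(\min\{k^2\ell(k+\ell),\ k^3n,\ \ell^2n^2,\ n^3\})$.*

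*Proof.* Fix $K,x,y,\phi,L$. Fewer than $M/4$ positions are bad in the sense of Theorem 3.1. At most $M/4$ positions have $H'_\psi(u)=H'_\phi(u)$ for some $\psi\in L$. At any remaining position, $Q(u,H_x(u),H_y(u),H'_\phi(u))$ is the required query.

The length is $Mq_1^2q_2$. Lemma 3 gives (a), while (PR) and (RS) give the first terms of (b) and (c), respectively.

The other three terms come from the following selectors, again with (PR) for (b) and (RS) for (c).

- Apply the reduction of Theorem 3.1 in each cluster separately.
- Use all queries $\{x,y\}\times\{\psi:H'_\psi(u)=\gamma\}$. There are $\binom n2M_2q_2$ of them.
- Use all queries $\{x,y\}\times\{\phi\}$. $\square$

We now show that the best of these four selectors is always close to optimal.

**Theorem 4.2.** *Every $(n,k,\ell)$-LocAS has length*
$$\Omega\big(\min\{k^2\ell(k+\ell)\log_{k+\ell}n,\ \ k^3n\log_k n,\ \ \ell^2n^2,\ \ n^3\}\big).$$

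The adversary picks half of the hidden elements and half of the avoided clusters at random. It spends the other halves on the few queries that survive. The logarithms come from counting private subsets, as in Füredi (1996), through the following estimate.

**Lemma 4.** *Let $B\ge1$, $g\ge2$, $2B\le g^4$ and $n\ge g^{10}$. If a $\mu$-element set has at least $n/2$ subsets of size at most $j=\lceil4\mu/B\rceil$, then $\mu\ge (B/32)\log_g n$.*

*Proof.* We have
$$\frac n2\le\sum_{i\le j}\binom\mu i\le B^j(1+1/B)^\mu\le B^j\exp(j/4)\le g^{4j}.$$
So $4\mu/B>j-1\ge(\log_g n-5)/4\ge(\log_g n)/8$. $\square$

*Proof of Theorem 4.2.* Let the selector have length $m$. A *target* $(\phi,e)$ consists of a cluster $\phi$ and a two-element set $e\subseteq[n]$. For $W\subseteq[n]\setminus e$ and $L\subseteq[n]\setminus\{\phi\}$, let $S=S(\phi,e,W,L)$ be the set of queries with
$$e\subseteq Q^\phi,\qquad Q^\phi\cap W=\emptyset,\qquad Q^\psi=\emptyset\ \text{ for all }\psi\in L .$$
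Then
$$S\neq\emptyset\quad\text{whenever } |W|\le k-1\text{ and }|L|\le\ell. \tag{1}$$
To see this, enlarge $W$ and $L$ to exactly these sizes, write $e=\{x,y\}$, and apply the definition with $K=W\cup\{x\}$.

Split the two budgets as
$$k_1=\lfloor (k-1)/2\rfloor,\quad k_2=k-1-k_1,\qquad \ell_1=\lfloor \ell/2\rfloor,\quad \ell_2=\ell-\ell_1,$$
and put
$$R_0=\binom{k_1+2}{2},\qquad R=(\ell_1+1)R_0,\qquad T=\max\{k_2,\ell_2\}.$$
Then $k_2\ge k/3$ and $\ell_2\ge\ell/2$. Also
$$k^2/8\le R_0\le k^2,\qquad k^2\ell/16\le R\le k^2\ell,\qquad (k+\ell)/5\le T\le k+\ell .$$

Choose a uniformly random target. Then choose $W$ of size $k_1$ and $L$ of size $\ell_1$, uniformly and independently. Call a query of $S$ *isolated* if it meets no cluster other than $\phi$, and *thin* if $Q^\phi=e$. Every fixed query $Q$ satisfies
$$\Pr[Q\in S]\le\frac1R,\qquad \Pr[Q\in S,\text{ isolated}]\le\frac1{nR_0}, \tag{2}$$
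$$\Pr[Q\in S,\text{ thin}]\le\frac1{(\ell_1+1)\binom n2},\qquad \Pr[Q\in S,\text{ isolated and thin}]\le\frac1{n\binom n2}. \tag{3}$$

For the first bound, condition on the sets $L\cup\{\phi\}$ and $W\cup e$. There remain $R$ equally likely targets. For $Q\in S$, the cluster $\phi$ must be the only one in the first set that $Q$ meets, and $e$ must be the intersection of $Q^\phi$ with the second set. So at most one target qualifies.

For the other bounds, an isolated query determines $\phi$ among all $n$ clusters, so we drop the first conditioning. A thin query determines $e$ among all $\binom n2$ pairs once $\phi$ is known, so we drop the second.

A query that is not thin can be removed from $S$ by adding one element to $W$. A query that is not isolated can be removed by adding one cluster to $L$. We distinguish three cases, which cover all parameters.

*Case 1: $n\ge(k+\ell)^{10}$.* By (2) and Markov's inequality, at least half of the targets admit a choice of $W,L$ with $|S|\le2m/R$. Fix one choice for each such target. Split its set $S$ into at most $T$ nonempty parts, each of size at most $\lceil 2m/(RT)\rceil$.

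Suppose $T=k_2$. Then some part $\mathcal P$ satisfies $\bigcap_{Q\in\mathcal P}Q^\phi=e$. Otherwise, adding one element per part to $W$ would empty $S$, contradicting (1). Some cluster has at least $\frac12\binom n2\ge n/2$ of the chosen targets. Their parts $\mathcal P$ are distinct, since each determines $e$.

Suppose $T=\ell_2$. Then for some part $\mathcal P$, the only cluster meeting every query of $\mathcal P$ is $\phi$. Otherwise, adding one cluster per part to $L$ would contradict (1). At least $n/2$ clusters have a chosen target, and distinct clusters give distinct parts.

In both situations Lemma 4 applies with $\mu=m$, $B=RT$ and $g=k+\ell$, because $2RT\le 2k^2\ell(k+\ell)\le(k+\ell)^4$. It gives $m=\Omega(k^2\ell(k+\ell)\log_{k+\ell}n)$.

*Case 2: $k^{20}\le n<(k+\ell)^{10}$.* Here $\ell>k^2-k\ge k$, so $T=\ell_2$. If $m\ge RT/8$ we are done, since $\log_{k+\ell}n<10$. Assume $m<RT/8$.

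Let $\mu_\phi$ count the queries that meet cluster $\phi$ and no other, so that $\sum_\phi\mu_\phi\le m$. By (2) and two applications of Markov's inequality, some cluster $\phi$ has
$$\mu_\phi\le4m/n\qquad\text{and}\qquad \mathbb E\big[\,|S|\mid\phi\,\big]\le 2m/R<T/4 .$$
Condition on this $\phi$. By the argument for (2), the expected number of isolated queries in $S$ is at most $\mu_\phi/R_0$. Hence at least half of the pairs $e$ admit $W,L$ such that $|S|<T$ and $S$ has at most $4\mu_\phi/R_0$ isolated queries.

For each such pair, remove the non-isolated queries by adding fewer than $\ell_2$ clusters to $L$. Split the rest into at most $k_2$ nonempty parts of size at most $\lceil4\mu_\phi/(R_0k_2)\rceil$. As in Case 1, one of the parts determines $e$. This yields at least $n/2$ distinct subsets of a set of $\mu_\phi$ queries.

Lemma 4 with $B=R_0k_2$ and $g=k$ gives $\mu_\phi=\Omega(k^3\log_k n)$. Thus $m\ge n\mu_\phi/4=\Omega(k^3n\log_k n)$.

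*Case 3: $n<k^{20}$.* Both logarithms in the statement are less than $20$. It therefore suffices to rule out
$$m<\frac14\min\Big\{RT,\ \ k_2nR_0,\ \ \ell_2(\ell_1+1)\binom n2,\ \ n\binom n2\Big\}.$$
Under this assumption, (2), (3) and Markov's inequality show that each of the following fails with probability less than $1/4$:

- $|S|<T$;
- $S$ has fewer than $k_2$ isolated queries;
- $S$ has fewer than $\ell_2$ thin queries;
- no query of $S$ is both isolated and thin.

Fix an outcome in which all four hold. If $T=k_2$, remove the thin queries using clusters and all other queries using elements. If $T=\ell_2$, remove the isolated queries using elements and all other queries using clusters. Either way, $S$ becomes empty after at most $k_2$ elements and $\ell_2$ clusters are added. This contradicts (1). $\square$

**Corollary 4.3.** *The length in Theorem 4.1(b) is optimal up to a factor $O(\log n)$ for all parameters, and up to $O(\log(k+\ell))$ when $k+\ell\le n^{1/3}$. For fixed $\delta>0$ and $k,\ell\ge n^\delta$, the minimum length of an $(n,k,\ell)$-LocAS is*
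$$\Theta_\delta\big(\min\{k^2\ell(k+\ell),\ k^3n,\ \ell^2n^2,\ n^3\}\big).$$

*Proof.* Compare Theorems 4.1 and 4.2 term by term, using $\log_{k+\ell}n\ge1/2$ and $\log_k n\ge1$. When $k+\ell\le n^{1/3}$, the first term of the lower bound is the smallest, up to a constant. $\square$

## 5 EXTENSIONS

### 5.1 FAULT-TOLERANCE

To survive $f$ erased answers, require each triple $(K,x,y)$ to be served by more than $f$ queries. The proof of Theorem 3.1 provides more than $M/2$. Repeating the selector $\max\{1,\lceil2f/M\rceil\}$ times therefore suffices. The result is locally explicit and has length at most
$$(M+2f)q^2\le k^2E(k)^{O(1)}(k\log n+f).$$
A term of order $k^2f$ is necessary for this property, since each pair inside a fixed $(k+1)$-set must be the exact intersection of that set with more than $f$ queries.

### 5.2 OTHER FEEDBACK FUNCTIONS

Suppose a query reports only whether it meets the hidden set. Use an $(n,k+1)$-LocS, where $k+1<n$. A non-hidden $y$ declares $x\ne y$ hidden exactly when all queries containing both are positive. This rule accepts every hidden $x$. For a non-hidden $x$, the definition applied to $K\cup\{x\}$ supplies a negative query containing both.

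### 5.3 COVER-FREE CODES

A $(w,k)$-cover-free family has, for any $w$ elements and any $k$ others, a query containing all of the former and none of the latter. Apply Lemma 3 with $r=2wk$, and use the queries $\{z:H_z(u)\in\{\alpha_1,\dots,\alpha_w\}\}$. The $wk$ relevant pairs of elements spoil at most half of the positions.

For every fixed $w$, this gives a locally explicit family of length $Mq^w=k^{w+1+o(1)}\log n$. For large $n$, it is within $k^{o(1)}$ of the lower bound $\Omega(k^{w+1}\log_k n)$ of Stinson et al. (2000). Bshouty (2014b, Open Problem 3) asked for almost optimal locally explicit constructions, and this answers the question for cover-free families with fixed $w$. The case $w=1$ gives locally explicit classical GT with $k^{2+o(1)}\log n$ tests.

## 6 RELATED WORK

Both kinds of selectors come from wireless communication (Jurdzinski et al., 2018). Their GT formulation, and the use of two codes read at a common position, are from LHS.

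The reduction from codes to generalized cover-free families appears in D'yachkov et al. (2002), Cheraghchi (2010) and Bshouty (2014b). Parts (b) and (c) of Theorem 4.1 are direct adaptations of it, included to show that Theorem 4.2 is tight. Cheraghchi & Nakos (2020) discuss the gap between polynomial-time and strongly explicit constructions in classical GT.

Lower bounds without clusters were proved by Füredi (1996), Engel (1996), Stinson et al. (2000) and Abdi & Bshouty (2016), among others. The first inequality in (2) is a two-level version of the averaging argument used in that literature.

Lemma 2 is in the spirit of multilevel concatenation. Reusing earlier random choices, as Lemma 3 does, is a familiar theme of space-bounded derandomization (Nisan & Zuckerman, 1996).

The closest published analogue of Lemma 3 that we know is the construction of binary small-bias sets of size $N/\varepsilon^{2+o(1)}$ by Ta-Shma (2017); see also Cohen & Cohen (2026) and Hsieh et al. (2026). Used directly as hash families with $\varepsilon\approx1/k$, those sets give $k^{2+o(1)}N$ positions, and hence local selectors of length $k^{4+o(1)}\log n$. We claim no improvement for binary codes.

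## A APPENDIX: PROOF OF LEMMA 1

If $t\ge N$, or if $N$ is below a suitable absolute constant, let every symbol be the identifier itself. The agreement is then zero.

If $\log N\le t<N$, cut the identifier into $\lceil N/t\rceil$ coefficients in $\mathbb F_{2^t}$. Evaluate the resulting polynomial at $N$ distinct points. The agreement is less than $N/t$.

It remains to treat large $N$ and $t<\log N$. We use two polynomial-time constructions.

- Justesen (1972) gives a map $J:\{0,1\}^N\to\{0,1\}^{N_1}$ with $N\le N_1=O(N)$ and minimum distance $\Omega(N)$.
- For primes $p<p'$, both congruent to $1$ modulo $4$, Lubotzky et al. (1988) give a $(p+1)$-regular bipartite graph with $V=p'(p'^2-1)/2$ vertices on each side, whose biadjacency matrix has second singular value at most $2\sqrt p$. When their graph is not bipartite, we take its bipartite double cover.

By the prime number theorem for arithmetic progressions, we can choose $t\le p=O(t)$ and $N_1\le V=O(N)$. For large $N$ we have $p<p'$, and both primes can be found by search in time $\mathrm{poly}(N)$.

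Write $J(x)$, padded with zeros, on the left vertices. The symbol at a right vertex lists the $p+1=O(t)$ bits on its neighbors.

For $x\neq x'$, let $X$ be the set of left vertices where the bits differ, so $|X|=\Omega(N)$. Let $Y$ be the set of right vertices where the symbols agree. No edge joins $X$ to $Y$, so the expander mixing lemma gives
$$\frac{(p+1)|X||Y|}{V}\le2\sqrt{p\,|X||Y|}.$$
Hence $|Y|\le4V^2/(p|X|)=O(N/t)$. Keeping the first $N$ right vertices as positions completes the proof. $\square$

## B DISCUSSION AND OTHER FUTURE DIRECTIONS

The factor $E(k)^{O(1)}$ balances two costs in Lemma 3: the field size $\Delta$, and a polylogarithmic loss in each of the $D$ steps. We do not know whether a locally explicit LocS of length $k^3\,\mathrm{polylog}(k)\log n$ exists.

When $n$ is large relative to $k$ and $\ell$, the remaining gap for LocAS is $\log(k+\ell)$. It parallels the gap between $k^2\log_k n$ and $k^2\log n$ in classical GT, which our arguments do not resolve.
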